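\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Nearest-Neighbor Convex Regression:\\ A Short Proof of Rate Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares convex regression imposes a supporting-hyperplane constraint on every pair of observations. Senapati and Blanchet showed that its risk bound survives when each observation keeps only the constraints to its $K=o(n)$ nearest neighbors. For $d>4$ they take $K=\widetilde O(n^{2(d-1)/(2d-1)})$ for convex truths and $K=\widetilde O(n^{(d+1)/(d+2)})$ for strongly convex truths. We give a short proof of both theorems in every dimension $d\ge2$, with the same hypotheses and logarithmic factors. A one-step maximum principle shows that every feasible vector of the sparse problem, shifted by a fixed quadratic, consists of values of a convex function. The textbook least-squares argument then applies to the sparse problem itself, so the full estimator need not be analyzed or compared with it. The proof also shows that $o(\sqrt n)$ neighbors suffice if the max-affine predictor is replaced by a maximum of paraboloids.
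\end{abstract}

\section{Introduction}
We consider least-squares estimation of a convex function on a convex body in $\R^d$ from $n$ noisy observations. The estimator attaches a plane to each design point and requires that plane to lie below all other fitted values, which gives a quadratic program with $n(n-1)$ pairwise constraints. \citet{SB26} introduced the $K$-nearest-neighbor (KNN) relaxation, in which each plane is tested only at the $K$ closest points. Their main theorem says that a suitable $K=o(n)$ preserves the population-risk bound of the full estimator.

Their proof treats the KNN solution as a perturbation of the full solution. It first bounds the risk of the full estimator, without and then with regularization. It next joins distant observations by paths with controlled length and turning, and sums inequalities along them. Finally, it repairs the KNN solution to make it fully feasible, combines the optimality conditions of the two programs, and estimates the expected cost of the repair. This suggests a question:
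\begin{center}
\textit{Can the KNN estimator be analyzed directly, as an ordinary least-squares estimator?}
\end{center}

It can. We bend each fitted plane downward into a paraboloid and show that the maximum of the paraboloids interpolates the fitted values (Lemma~\ref{lem:interp}). The proof compares a maximizing index with a single neighbor. It follows that the KNN feasible set obeys the entropy bound for convex functions, and the usual basic inequality gives the rate. This removes the paths, the repaired solution, and both comparisons between optimizers. The only outside results of substance are Bronshtein's entropy bound and Dudley's inequality. Neither concerns sparsification, and the original proof uses the same entropy bound and the same chaining method.

\subsection{Related work}
Consistency of multivariate convex least squares is due to \citet{SeijoSen11} and \citet{LimGlynn12}. \citet{HanWellner16} proved risk bounds, and \citet{KGGS24} showed that the estimator is minimax suboptimal for $d\ge5$. \citet{Wang26} recently found its exact worst-case order under Gaussian noise. These results concern the full program. Our target is the bound of \citet{SB26}, and we do not try to sharpen its logarithms.

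The closest work is \citet{SB26}, which contains the only earlier proof we know, and we keep several of its ideas. Finding a neighbor in a thin region that points toward a distant observation is their idea, as is offsetting violated constraints by a quadratic. Our Lemma~\ref{lem:interp} is equivalent, up to constants, to their Lemma~B.5. Our design estimates and our passage from sample to population error are variants of theirs. For strongly convex truths we use the sup-norm and midpoint estimates of their Lemmas~C.1 and~C.3, applied to a different function. We prove all of these steps below. What is new is the one-step proof of the interpolation lemma and its use to bound the entropy of the whole KNN feasible set.

The remaining devices are familiar. Maximizing against a quadratic penalty is standard in the theory of viscosity solutions \citep{CIL92}. Functions that become convex after a quadratic is added are called weakly convex, and \citet{SunYu19} showed that the theory of convex regression extends to them with little change. Deriving least-squares rates from entropy is classical \citep{vdG00}. In numerical analysis, \citet{Oberman13} and \citet{MerigotOudet14} obtain approximate convexity from reduced sets of constraints.

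\section{Setup and Framework}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\Ball(x,t)$ is the closed Euclidean ball. For $v,v'\in\R^n$, put $\langle v,v'\rangle_n=n^{-1}v^\top v'$ and $\|v\|_n^2=\langle v,v\rangle_n$. For $S\subset\R^n$, let $N(\varepsilon,S)$ be the least number of closed $\|\cdot\|_n$-balls of radius $\varepsilon$, centered in $S$, that cover $S$. The positive constants $c,C$ may vary between occurrences and depend only on the parameters $d,\Omega,B,L,\sigma,C_\mu$ below. In particular, they do not depend on $n$, $K$, $\kappa$ or $f_0$. The symbol $\widetilde O$ hides powers of $\log n$.

\subsection{Setting}
We use the model of \citet{SB26}. Let $\Omega\subset\R^d$, $d\ge2$, be compact and convex, with nonempty interior, diameter $D$ and uniform probability measure $\PP$. Let $\mathcal F_{B,L}(\Omega)$ consist of the convex $L$-Lipschitz functions $f:\Omega\to[-B,B]$. The next two assumptions hold throughout.

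\begin{assumption}
We observe $Y_i=f_0(X_i)+\xi_i$ for $i\le n$, where $f_0\in\mathcal F_{B,L}(\Omega)$ and the $X_i$ are i.i.d.\ with law $\PP$. The errors are centered, independent of one another and of the design, and satisfy $\E e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

\begin{assumption}
The regularization parameter satisfies $0<\mu_n\le C_\mu r/L^2$, where
\[
r=r_{n,d}=\begin{cases}
n^{-4/(d+4)},&d=2,3,\\
n^{-1/2}\log n,&d=4,\\
n^{-2/d},&d>4.
\end{cases}
\]
\end{assumption}
In every dimension, $r\log n\to0$, and $r\ge\max\{n^{-2/d},n^{-2/3}\}$ for $n\ge3$.

Values $\theta\in\R^n$ and slopes $G=(g_1,\dots,g_n)$ determine the planes $a_j(x)=\theta_j+g_j^\top(x-X_j)$. For $1\le K\le n-1$, let $E_K$ be the set of pairs $(j,i)$ such that $X_i$ is one of the $K$ other observations nearest to $X_j$. The feasible set is
\[
\mathcal C_K=\bigl\{(\theta,G):\ |\theta_j|\le B\text{ and }\|g_j\|\le L\text{ for all }j,\quad a_j(X_i)\le\theta_i\text{ for all }(j,i)\in E_K\bigr\}.
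\]
The KNN solution $(\theta_K,G_K)$ is the unique minimizer over $\mathcal C_K$ of the strictly convex objective
\[
\Phi_n(\theta,G)=\frac12\|\theta-Y\|^2+\frac{\mu_n}2\sum_j\|g_j\|^2,
\]
and its predictor is $\widehat f_K=\max_ja_j$. The full solution $(\theta_F,G_F)$ is the case $K=n-1$. The loss is $\ell_\PP^2(f,g)=\int_\Omega(f-g)^2\,d\PP$.

\section{Risk Decomposition and Bounds}
For $(\theta,G)\in\mathcal C_K$ and $0<\kappa\le1$, define
\begin{equation}\label{eq:u}
u_\kappa(x)=\max_{j\le n}\bigl\{a_j(x)-\kappa\|x-X_j\|^2\bigr\},
\end{equation}
and write $\widehat u_\kappa$ for this function at the KNN solution. On $\Omega$, it is Lipschitz with constant $M=L+2D$ and satisfies $0\le\widehat f_K-\widehat u_\kappa\le\kappa D^2$. Hence
\begin{equation}\label{eq:decomp}
\ell_\PP^2(\widehat f_K,f_0)\le2\,\ell_\PP^2(\widehat u_\kappa,f_0)+2\kappa^2D^4.
\end{equation}
The next proposition controls the first term. To state it, put
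\[
\Lambda=\frac{\operatorname{vol}\Ball(0,1)}{\operatorname{vol}\Omega},\qquad h=\Bigl(\frac K{4\Lambda n}\Bigr)^{1/d}.
\]

\begin{proposition}[Interpolants of the KNN fit]\label{prop:main}
There are constants $A,C,n_0$, depending only on $d,\Omega,B,L,\sigma,C_\mu$, with the following property. Let $n\ge n_0$, and let $1\le K\le n-1$ and $0<\kappa\le1$ satisfy
\begin{equation}\label{eq:cond}
\kappa^{d-1}\Bigl(\frac Kn\Bigr)^{\frac{2d-1}d}\ge\frac{A\log n}n.
\end{equation}
Then, with probability at least $1-Cn^{-2}$:
\begin{enumerate}[label=(\roman*),nosep]
\item $E_K$ contains every pair of distinct indices $(j,i)$ with $\|X_i-X_j\|\le h$;
\item $\widehat u_\kappa(X_i)=\theta_{K,i}$ for all $i$;
\item every $M$-Lipschitz $f:\Omega\to\R$ with $f(X_i)=\theta_{K,i}$ for all $i$ satisfies $\ell_\PP^2(f,f_0)\le Cr\log n$.
\end{enumerate}
\end{proposition}

The interpolation in (ii) holds for every feasible pair, and $u_\kappa(x)+\kappa\|x\|^2$ is convex. Adding a fixed quadratic translates the set of feasible vectors without changing its entropy. This is why $\kappa$ does not appear in (iii). The proof is in Appendix~\ref{app:A}.

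Both theorems follow by choosing $\kappa$, as Table~\ref{tab} shows. The last row is an additional consequence. For $\kappa=1$, condition \eqref{eq:cond} asks only for $K\ge Cn^{(d-1)/(2d-1)}(\log n)^{d/(2d-1)}$, a threshold that is $o(\sqrt n)$. Since $\widehat u_1$ is uniformly bounded on $\Omega$, parts (ii) and (iii) then give $\E\ell_\PP^2(\widehat u_1,f_0)\le Cr\log n$. This predictor comes from the same quadratic program, but it need not be convex.

\begin{table}[ht]
\centering
\caption{Neighborhood sizes giving risk $O(r\log n)$ for $d>4$, up to logarithmic factors in $K$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Truth & Predictor & Choice of $\kappa$ & Sufficient $K$\\
\midrule
Convex & $\widehat f_K$ & $\sqrt{r\log n}$ & $n^{2(d-1)/(2d-1)}$\\
$m_0$-strongly convex & $\widehat f_K$ & $\min\{1,m_0/4\}$ & $n^{(d+1)/(d+2)}$\\
Convex & $\widehat u_1$ & $1$ & $n^{(d-1)/(2d-1)}$\\
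\bottomrule
\end{tabular}
\end{table}

\subsection{Bounded Lipschitz convex truths}
\begin{theorem}[{\citealp[Theorem 3.2]{SB26}}]\label{thm:convex}
Fix $C_K>0$ and set
\[
K_n=\min\Bigl\{n-1,\ \Bigl\lceil C_K\,n^{\frac{d-1}{2d-1}}(\log n)^{\frac d{2d-1}}\,r^{-\frac{d(d-1)}{2(2d-1)}}\Bigr\rceil\Bigr\}.
\]
Then $K_n=o(n)$. For all sufficiently large $n$ and all $K_n\le K\le n-1$,
\[
\sup_{f_0\in\mathcal F_{B,L}(\Omega)}\E_{f_0}\ell_\PP^2(\widehat f_K,f_0)\le Cr\log n.
\]
\end{theorem}

The proof, in Appendix~\ref{app:B}, balances the two terms of \eqref{eq:decomp}. The original statement takes $C_K$ sufficiently large, whereas any positive value works here. The case $K=n-1$ gives the risk bound for the full predictor $\widehat f_F$, so the bound $\E\ell_\PP^2(\widehat f_K,\widehat f_F)\le Cr\log n$ of Senapati and Blanchet also follows.

\subsection{Bounded Lipschitz strongly convex truths}
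For fixed $m_0>0$, let $\mathcal F^{\rm sc}_{B,L}(\Omega;m_0)$ consist of those $f\in\mathcal F_{B,L}(\Omega)$ for which $f(x)-\frac{m_0}2\|x\|^2$ is convex.

\begin{theorem}[{\citealp[Theorems 3.4 and C.4]{SB26}}]\label{thm:strong}
For a sufficiently large fixed $C_K$, which may depend on $m_0$, set
\[
K_n=\min\Bigl\{n-1,\ \Bigl\lceil C_K\,n\,(r\log n)^{\frac d{2(d+2)}}\Bigr\rceil\Bigr\}.
\]
Then $K_n=o(n)$. For all sufficiently large $n$, all $K_n\le K\le n-1$ and all $f_0\in\mathcal F^{\rm sc}_{B,L}(\Omega;m_0)$,
\[
\E_{f_0}\ell_\PP^2(\widehat f_K,f_0)\le Cr\log n
\qquad\text{and}\qquad
\Pr\bigl\{(\theta_K,G_K)\ne(\theta_F,G_F)\bigr\}\le Cn^{-2}\le Cr^2.
\]
\end{theorem}

Here $\widehat u_\kappa$ is uniformly close to $f_0$, whose curvature exceeds the bend in the paraboloids. This forces the KNN solution to satisfy every omitted constraint. The proof is in Appendix~\ref{app:C}.

\section{Conclusion and future directions}
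The KNN estimator is a least-squares estimator over a set that obeys the entropy bound for convex functions as soon as $K$ is of order $n^{(d-1)/(2d-1)}$, up to logarithms. The larger neighborhoods of Theorem~\ref{thm:convex} serve only to bound $\widehat f_K-\widehat u_\kappa$, which we do in the supremum norm. An $L^2$ estimate of this difference might give smaller neighborhoods for the max-affine predictor. We do not claim that any size in Table~\ref{tab} is optimal.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{KNN-estimator statistical analysis}\label{app:A}
In this appendix \eqref{eq:cond} holds, and $A$ and $n$ are sufficiently large.

\subsection{Geometry of the uniform design}
For $x\in\Omega$ and $0<t\le D$, the set $x+(t/D)(\Omega-x)$ lies in $\Omega\cap\Ball(x,t)$. Therefore
\begin{equation}\label{eq:ball}
(t/D)^d\le\PP(\Ball(x,t))\le\Lambda t^d.
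\end{equation}
Taking $t=D$ gives $\Lambda D^d\ge1$, so $h\le D$. Define
\[
w=\frac{\kappa h^2}{64M}\le\frac h8,\qquad\rho=2D\Bigl(\frac{4\log n}n\Bigr)^{1/d}\le D.
\]

\begin{lemma}\label{lem:design}
With probability at least $1-Cn^{-2}$, the design has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item If $i\ne j$ and $\|X_i-X_j\|\le h$, then $(j,i)\in E_K$.
\item If $\|X_i-X_j\|>h$, then some $X_k$ is within distance $w$ of a point $p\in[X_j,X_i]$ with $h/4\le\|p-X_j\|\le h/2$.
\item Every point of $\Omega$ is within distance $\rho$ of an observation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $X_j$, the number $Z$ of other observations in $\Ball(X_j,h)$ is binomial with mean at most $K/4$. So $\Pr(Z>K)\le e^{-K}\E e^Z\le e^{-K+(e-1)K/4}\le e^{-K/2}$. This is at most $n^{-3}$, because \eqref{eq:cond} implies $K\ge A\log n$. Sum over $j$.

(b) Condition on $X_i$ and $X_j$. The admissible points $p$ form a segment of length $h/4$ in $\Omega$. It contains the centers of at least $h/(8w)$ balls of radius $w$ with disjoint interiors. By \eqref{eq:ball} and \eqref{eq:cond}, their total mass is at least
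\[
\frac h{8w}\Bigl(\frac wD\Bigr)^d=c\,\kappa^{d-1}\Bigl(\frac Kn\Bigr)^{\frac{2d-1}d}\ge\frac{cA\log n}n.
\]
The other $n-2$ observations all miss these balls with probability at most $n^{-cA/2}\le n^{-4}$. Sum over the pairs.

(c) By \eqref{eq:ball}, a maximal $\rho/2$-separated subset of $\Omega$ has at most $(4D/\rho)^d\le2^dn$ points. The balls of radius $\rho/2$ around these points cover $\Omega$, and each contains no observation with probability at most $(1-4\log n/n)^n\le n^{-4}$. Sum over the balls.
\end{proof}

\subsection{Interpolation by a maximum of paraboloids}
\begin{lemma}\label{lem:interp}
If the design satisfies (a) and (b), then $u_\kappa(X_i)=\theta_i$ for every $(\theta,G)\in\mathcal C_K$ and every $i$.
\end{lemma}

\begin{proof}
The term $j=i$ in \eqref{eq:u} gives $u_\kappa(X_i)\ge\theta_i$. Let $j$ attain the maximum at $X_i$, and put $R=\|X_i-X_j\|$. If $R\le h$, then (a) gives $u_\kappa(X_i)\le a_j(X_i)\le\theta_i$, as required.

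Suppose that $R>h$. Take $X_k$ and $p=(1-t)X_j+tX_i$ from (b), so that $h/4\le tR\le h/2$. Since $w\le h/8$,
\[
\|X_k-X_j\|\le h,\qquad\|X_i-X_k\|\le R-h/8.
\]
By (a), both constraints between $j$ and $k$ are imposed. Thus the affine function $b=a_k-a_j$ satisfies $b(X_j)\le0\le b(X_k)$. It is also $2L$-Lipschitz, so
\[
t\,b(X_i)\ge(1-t)\,b(X_j)+t\,b(X_i)=b(p)\ge b(X_k)-2Lw\ge-2Lw.
\]
Hence $b(X_i)\ge-8LwR/h\ge-\kappa hR/8$. Replacing $j$ by $k$ in \eqref{eq:u} at $x=X_i$ therefore lowers the affine term by at most $\kappa hR/8$. It lowers the penalty by at least
\[
\kappa R^2-\kappa(R-h/8)^2>\kappa hR/8.
\]
So $k$ gives a strictly larger value than $j$, a contradiction.
\end{proof}

\subsection{Error of the fitted values}
We use two classical results.

\begin{theorem}[{\citealp{Bronshtein76}; see \citealp[Theorem III.2]{GS13}}]\label{thm:bron}
Let $Q\subset\R^d$ be a cube and let $\Gamma>0$. For every $\varepsilon>0$, the convex $\Gamma$-Lipschitz functions $Q\to[-\Gamma,\Gamma]$ can be covered by at most $\exp(C_{Q,\Gamma}\,\varepsilon^{-d/2})$ sup-norm balls of radius $\varepsilon$.
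\end{theorem}

The second is Dudley's inequality in tail form. We state it for the process $v\mapsto\langle\xi,v\rangle_n$, whose increments are subgaussian with variance proxy $\sigma^2\|v-v'\|_n^2/n$.

\begin{theorem}[{\citealp[Theorem 8.1.6]{Vershynin18}; see also \citealp{Dirksen15}}]\label{thm:dudley}
Let $S\subset\R^n$ be a finite deterministic set with $0\in S$ and $\max_{v\in S}\|v\|_n\le s$. For every $z\ge0$, with probability at least $1-2e^{-z^2}$,
\[
\max_{v\in S}\langle\xi,v\rangle_n\le\frac{C\sigma}{\sqrt n}\Bigl(\int_0^s\sqrt{\log N(\varepsilon,S)}\,d\varepsilon+zs\Bigr).
\]
\end{theorem}

\begin{lemma}\label{lem:ls}
Fix a design in the interior of $\Omega$ that satisfies (a) and (b), and let $\theta^0=(f_0(X_i))_{i\le n}$. With probability at least $1-3n^{-2}$ over the errors, $\|\theta_K-\theta^0\|_n^2\le Cr$.
\end{lemma}

\begin{proof}
At interior points $f_0$ has subgradients, all of norm at most $L$. So $(\theta^0,G^0)\in\mathcal C_K$ for some $G^0$, and the convex set $T=\{\theta-\theta^0:(\theta,G)\in\mathcal C_K\}$ contains $0$. Put $\Delta=\theta_K-\theta^0\in T$. Expanding $\Phi_n(\theta_K,G_K)\le\Phi_n(\theta^0,G^0)$ gives
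\begin{equation}\label{eq:basic}
\|\Delta\|_n^2\le2\langle\xi,\Delta\rangle_n+\mu_nL^2\le2\langle\xi,\Delta\rangle_n+C_\mu r.
\end{equation}

Fix a cube $Q\supseteq\Omega$. For $(\theta,G)\in\mathcal C_K$, the function
\[
u_\kappa(x)+\kappa\|x\|^2=\max_j\bigl\{a_j(x)+2\kappa X_j^\top x-\kappa\|X_j\|^2\bigr\}
\]
is convex, and its sup norm and Lipschitz constant on $Q$ are at most $C$. By Lemma~\ref{lem:interp}, its value at $X_i$ is $\theta_i+\kappa\|X_i\|^2$. Thus Theorem~\ref{thm:bron} covers a translate of $T$. Moving the centers into a given subset at most doubles the radius, so
\begin{equation}\label{eq:entropy}
\log N(\varepsilon,S)\le C\varepsilon^{-d/2}\qquad\text{for all nonempty }S\subseteq T\text{ and all }\varepsilon>0.
\end{equation}

Let $S$ be a maximal $r$-separated subset, containing $0$, of $T_0=\{v\in T:\|v\|_n\le\sqrt r\}$. Since $|S|\le N(r/3,S)$, the bound \eqref{eq:entropy} gives $\log N(\varepsilon,S)\le C\max\{\varepsilon,r\}^{-d/2}$. Moreover,
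\[
\int_0^{\sqrt r}\max\{\varepsilon,r\}^{-d/4}\,d\varepsilon\le C\cdot
\begin{cases}
r^{1/2-d/8},&d=2,3,\\
\log n,&d=4,\\
r^{1-d/4},&d>4,
\end{cases}
\]
and in each case the right side equals $C\sqrt n\,r$. Apply Theorem~\ref{thm:dudley} with $s=\sqrt r$ and $z=\sqrt{2\log n}\le\sqrt{nr}$. It gives $\max_{v\in S}\langle\xi,v\rangle_n\le Cr$ with probability at least $1-2n^{-2}$. The standard subgaussian bound $\E e^{\xi_i^2/(4\sigma^2)}\le\sqrt2$ and Markov's inequality give $\Pr(\|\xi\|_n>3\sigma)\le2^{n/2}e^{-9n/4}\le n^{-2}$.

Every point of $T_0$ is within distance $r$ of $S$. So, outside these two exceptional events, $\langle\xi,v\rangle_n\le Cr$ for all $v\in T_0$. If $\Delta\notin T_0$, then $\sqrt r\,\Delta/\|\Delta\|_n\in T_0$ by convexity. In either case $\langle\xi,\Delta\rangle_n\le C(r+\sqrt r\,\|\Delta\|_n)$. Substituting this into \eqref{eq:basic} yields $\|\Delta\|_n^2\le Cr$.
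\end{proof}

\subsection{Population error}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
The design lies in the interior of $\Omega$ almost surely. Work on the event where the conclusions of Lemmas~\ref{lem:design} and~\ref{lem:ls} hold. Part (i) is property (a), and part (ii) follows from Lemma~\ref{lem:interp}. For (iii), the function $f-f_0$ is $2M$-Lipschitz and equals $\Delta_i$ at $X_i$. By (c), every $x\in\Omega$ satisfies
\[
(f-f_0)(x)^2\le8M^2\rho^2+2\sum_{i=1}^n\Delta_i^2\,\mathbf 1\{\|x-X_i\|\le\rho\}.
\]
Integrating and using \eqref{eq:ball}, we get
\[
\ell_\PP^2(f,f_0)\le8M^2\rho^2+2\Lambda n\rho^d\|\Delta\|_n^2\le Cr\log n,
\]
since $\rho^2\le Cn^{-2/d}\log n\le Cr\log n$ and $n\rho^d\le C\log n$.
\end{proof}

\section{General convex functions}\label{app:B}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
From $r\ge n^{-2/d}$ we get $K_n=\widetilde O(n^{2(d-1)/(2d-1)})=o(n)$. In particular, the cap $n-1$ is inactive for large $n$. Take $\kappa=\sqrt{r\log n}$, which is eventually at most $1$. For $K\ge K_n$,
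\[
\kappa^{d-1}\Bigl(\frac Kn\Bigr)^{\frac{2d-1}d}\ge C_K^{\frac{2d-1}d}\,(\log n)^{\frac{d-1}2}\,\frac{\log n}n,
\]
so \eqref{eq:cond} holds for large $n$. By Proposition~\ref{prop:main}(ii),(iii) and \eqref{eq:decomp}, we have $\ell_\PP^2(\widehat f_K,f_0)\le Cr\log n$ with probability at least $1-Cn^{-2}$. The loss never exceeds $(2B+LD)^2$, so the exceptional event adds at most $Cn^{-2}\le Cr$ to its expectation.
\end{proof}

\section{Strongly convex case}\label{app:C}
\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Since $r\log n\to0$, we have $K_n=o(n)$. Since $r\ge n^{-2/d}$, we also have $K/n\ge C_Kn^{-1/(d+2)}$ for large $n$, and hence $(K/n)^{(2d-1)/d}\ge(K/n)^2\ge C_K^2n^{-1/2}$. So \eqref{eq:cond} eventually holds with the constant $\kappa=\min\{1,m_0/4\}$. Work on the event of Proposition~\ref{prop:main}, and put $u=\widehat u_\kappa$ and $\eta=\max_\Omega|u-f_0|$.

Within distance $\eta/(4M)$ of a point attaining this maximum, $|u-f_0|\ge\eta/2$ on $\Omega$. By \eqref{eq:ball} and parts (ii) and (iii),
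\[
\frac{\eta^2}4\min\Bigl\{1,\Bigl(\frac\eta{4MD}\Bigr)^d\Bigr\}\le\ell_\PP^2(u,f_0)\le Cr\log n.
\]
The right side tends to zero, so $\eta\le C(r\log n)^{1/(d+2)}$ for large $n$.

Consider an omitted constraint $(j,i)$. By (i), $R=\|X_i-X_j\|>h$. At the midpoint $y$ of $X_i$ and $X_j$, definition \eqref{eq:u} gives $a_j(y)\le u(y)+\kappa R^2/4$. Using (ii) and then strong convexity,
\begin{align*}
\theta_{K,i}-a_j(X_i)&=u(X_i)+u(X_j)-2a_j(y)\\
&\ge f_0(X_i)+f_0(X_j)-2f_0(y)-4\eta-\frac{\kappa R^2}2\\
&\ge\Bigl(\frac{m_0}4-\frac\kappa2\Bigr)R^2-4\eta\ \ge\ \frac{m_0h^2}8-4\eta.
\end{align*}
Since $h^2\ge(C_K/(4\Lambda))^{2/d}(r\log n)^{1/(d+2)}$, the last expression is nonnegative when $C_K$ is large enough.

Thus the KNN solution is feasible for the full program. It minimizes the same objective over a larger set, so it equals $(\theta_F,G_F)$. Full feasibility also gives $\widehat f_K(X_i)=\theta_{K,i}$ for all $i$, and (iii) applied to $\widehat f_K$ yields $\ell_\PP^2(\widehat f_K,f_0)\le Cr\log n$. As in Appendix~\ref{app:B}, the exceptional event adds at most $Cn^{-2}$ to the risk.
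\end{proof}

\end{document}
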